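# The Parallel Oracle Complexity of Exploration in Contextual Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a contextual combinatorial semi-bandit learner must use its combinatorial solver. With $A$ arms, actions of size at most $m$, and a regression oracle whose cumulative squared error is $R$, Qin and Zhang (2026) obtain regret $\tilde O(\sqrt{ATR})$ over $T$ rounds. Each of their decisions makes $\tilde O(A)$ linear optimization calls, one after another. We ask how many of these calls can run in parallel.

We show that $\tilde\Theta(\min\{m,A^{1/3}\})$ batches of parallel calls per decision are necessary and sufficient for this regret. Our algorithm, SquareCB.Cover, reaches this depth with $\tilde O(A)$ calls in total, and the lower bound allows polynomially many calls per batch. We also determine the price of smaller budgets. With $q\le A$ calls, the optimal regret is $\tilde\Theta(\sqrt{\min\{m,A/q\}\,ATR})$. With $d\le A^{1/3}$ batches and $m\ge A/d^2$, it is $\tilde\Theta(A\sqrt{TR/d^3})$. The lower bounds hold for all randomized reductions, even with i.i.d. contexts, noiseless rewards, and unlimited memory of earlier calls.

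## 1 Introduction

In a contextual combinatorial semi-bandit (CCSB), a learner sees a context, chooses a feasible set of arms, and observes the reward of each chosen arm. A navigation service choosing a route and a website assembling a page both face problems of this kind. The feasible sets are often too numerous to list, and are available only through a solver that maximizes a linear objective. The user waits while the decision is computed. Independent solver calls can run on different machines, so the waiting time depends on the longest chain of calls that depend on one another.

Qin and Zhang (2026) reduce CCSB to online regression. If the regressor has cumulative squared error $R$ on the observed arms, their algorithm SquareCB.Comb has regret $\tilde O(\sqrt{ATR})$, with no further dependence on the action size $m$. Its solver-based version, Mode 2, builds an exploration distribution by a Frank–Wolfe-type iteration with $\tilde O(A)$ steps. Every step needs the answer to the previous one.

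A natural parallel alternative asks, separately for each arm, for the best action containing it. This costs a factor $\sqrt m$ in the bound. An action may contain many rarely explored arms, while the answers to such queries contain them only one at a time. How much sequential interaction with the solver is needed to avoid this loss?

**Our contributions.** We answer this question up to logarithmic factors.

- We give an algorithm with regret $\tilde O(\sqrt{ATR})$ that makes $O(A\log A)$ calls per round in $O(\min\{m,A^{1/3}\}\log A)$ batches (Theorem 1).
- We prove that neither budget can be improved (Theorem 2). In particular, the number of calls in Mode 2 is optimal once $m$ exceeds a polylogarithm.
- We give tight regret bounds for every smaller number of calls, and for every smaller number $d$ of batches when $m\ge A/d^2$.

**Table 1.** Resources per round, omitting logarithmic factors.

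| Algorithm | Calls | Batches | Regret | Matching lower bound |
|---|---|---|---|---|
| SquareCB.Comb, Mode 2 | $A$ | $A$ | $\sqrt{ATR}$ | |
| SquareCB.Cover | $A$ | $\min\{m,A^{1/3}\}$ | $\sqrt{ATR}$ | for both budgets |
| SquareCB.Cover | $q\le A$ | $\min\{q,m,A^{1/3}\}$ | $\sqrt{\min\{m,A/q\}ATR}$ | for any number of batches |
| SquareCB.Cover | $A$ | $d\le A^{1/3}$ | $A\sqrt{TR/d^3}$ | for polynomially many calls, if $m\ge A/d^2$ |

## 2 Related Work

**CCSB with regression oracles.** The reduction to regression is due to Foster and Rakhlin (2020) and was generalized by Foster et al. (2021). We use the semi-bandit form of their per-round inequality, the CS-DEC of Qin and Zhang (2026). Yin, Qin and Zhang (2026) obtain first-order bounds using the best action through each arm and a weighted log-loss oracle. In the worst case, their leading term is $\sqrt{mAT}$ times the square root of that oracle's regret. The weighting makes this minimax optimal for finite classes. Our question concerns the guarantee $\sqrt{ATR}$ for a given regressor evaluated on all the feedback.

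**Limiting solver calls.** Kim, Vojnović and Oh (2025) study the adaptivity of solver calls in noncontextual semi-bandits, following the notion of Balkanski and Singer (2018). They obtain regret $\tilde O(\sqrt{mAT})$ with $O(A\log\log T)$ batches over the whole horizon. With $O(\log\log T)$ batches of per-arm queries, their bound is larger by $\sqrt m$. The single-arm branch of our algorithm uses a query of that kind. Agarwal et al. (2014) bound the number of policy optimization calls in contextual bandits. Aggarwal (2026) gives tight trade-offs between regret and linear optimization calls in online convex optimization.

**Parallel algorithms and lower bounds.** Explicitly listed covering problems can be approximated in polylogarithmic depth (Luby and Nisan, 1993; Berger, Rompel and Shor, 1994). Our lower bound shows that solver access behaves differently. Hard instances that reveal one hidden layer per batch go back to Karp, Upfal and Wigderson (1988) and Nemirovski (1994). Those works, and Chakrabarty, Chen and Khanna (2021), also obtain cube-root lower bounds, for oracles that evaluate a queried set or point. A solver optimizes globally, so we need a different way to keep later layers hidden. One step of our upper bound adapts the isolation arguments of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006), using the exponential shift of Kalai and Vempala (2005).

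## 3 Preliminaries

**Basic notation.** We identify sets with their indicator vectors. For a vector $w$, write $w(B)=\sum_{a\in B}w_a$ and $\|w\|_p^2=\sum_a p_aw_a^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Tildes hide factors polylogarithmic in $A$, $T$ and the number of calls.

**Interaction protocol.** There are $A\ge2$ arms and a fixed nonempty family $\mathcal S$ of subsets of $[A]$, each of size at most $m\le A$. In round $t=1,\dots,T$:

1. The learner receives a context $x_t$ and a prediction $\hat g_t\in[0,1]^A$ from the regression oracle.
2. It plays an action $s_t\in\mathcal S$.
3. It observes the rewards of the arms in $s_t$. Their means are given by $g_t^\star=f^\star(x_t,\cdot)\in[0,1]^A$.

Define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{s\in\mathcal S}g_t^\star(s)-g_t^\star(s_t)\Big),\qquad \mathrm{Est}(T)=\sum_{t=1}^T\sum_{a\in s_t}(\hat g_{t,a}-g^\star_{t,a})^2 .$$

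**Assumption 1 (Regression oracle).** $\mathbb E[\mathrm{Est}(T)]\le R$ for a known $R\in[1,AT]$.

Under realizability, a batch-mode regression oracle with square-loss regret $R$ satisfies this assumption. It is the only property of that oracle used in the analysis of SquareCB.Comb.

**Linear optimization oracle.** The *solver* is a deterministic measurable map sending $w\in\mathbb R^A$ to a maximizer of $w(s)$ over $\mathcal S$.

**Definition 1.** A *$(q,d)$-reduction* is a randomized learner that knows $A,m,T,R$ and accesses $\mathcal S$ only through the solver. In each round it makes at most $q$ calls in at most $d$ batches. All queries of a batch are fixed before any of them is answered. The learner plays an action that the solver has returned, in this round or an earlier one.

Computation and memory are unrestricted. The last requirement is forced by feasibility, since an action that was never returned could be deleted from $\mathcal S$ without changing any answer received.

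## 4 Proposed Algorithm

The algorithm assigns each action a price that grows with its predicted suboptimality. It then finds a cheap list of actions such that no action contains many uncovered arms relative to its price. Throughout, $\ell=\ln(10A)$, $\tau\in[1,A]$ and $\rho\in[1/A,1]$. Increasing $\tau$ saves calls, and decreasing $\rho$ saves batches.

Let $\mathcal W$ be the law of a vector with independent coordinates. Each coordinate is a standard exponential variable with probability $\rho$, and is zero otherwise.

> **Algorithm 1: Cover**
>
> **Input:** an affine price $c:\mathcal S\to[\tau,\infty)$.
>
> 1. Set $d_0=\min\{m,A/\tau,(\rho A)^{1/3}\}$, $D=\lceil300\ell d_0\rceil$ and $Q=\lceil40\ell A/(\tau D)\rceil$.
> 2. Initialize the uncovered set $V=[A]$ and the list $\Lambda=\emptyset$.
> 3. Repeat the following stage $D$ times.
>    - Draw $w^1,\dots,w^Q\sim\mathcal W$ independently. In one batch, compute $s^i\in\arg\max_{s}\{w^i(s\cap V)-c(s)\}$ for all $i$.
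>    - For $i=1,\dots,Q$: if $\ell\,|s^i\cap V|\ge c(s^i)$, add $s^i$ to $\Lambda$ and set $V\leftarrow V\setminus s^i$.
> 4. Return $\Lambda$ and $V$.

> **Algorithm 2: SquareCB.Cover (one round)**
>
> **Input:** a prediction $\hat g$ and a parameter $\gamma\ge1$.
>
> 1. Set $\alpha=\min\{m,\tau/\rho\}$, $L=1+\lceil\log_2\gamma\rceil$, $\kappa=8L\ell$ and $\eta=\gamma/(64L\kappa\alpha)$.
> 2. Compute $\hat s\in\arg\max_s\hat g(s)$. Define $\mathrm{gap}(s)=\hat g(\hat s)-\hat g(s)$ and $u(s)=A+\eta\,\mathrm{gap}(s)$.
> 3. Draw $\theta$ uniformly from $\{1,\frac12,\dots,2^{1-L}\}$, and choose one of two branches by a fair coin.
>    - *Single arm.* Draw $a\in[A]$ uniformly and compute $s\in\arg\max_s\{\mathbb 1[a\in s]-\theta u(s)\}$. If $\theta u(s)\le1$, select $s$ with probability $\theta A$.
>    - *Cover.* Run Algorithm 1 with $c=\tau+\theta u$. Select at most one action of $\Lambda$, each with probability $\theta/\ell$.
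> 4. Play the selected action, or $\hat s$ if none was selected.

Every maximization above is one solver call. Appendix B checks that the selection probabilities are valid.

### 4.1 Regret analysis of SquareCB.Cover

**Theorem 1 (Regret under call and batch budgets).** *Let $1\le d\le q$, and set*
$$\tau=\max\{1,A/q\},\qquad \rho=\begin{cases}1&\text{if } d\ge\min\{m,q\},\\ \min\{1,d^3/A\}&\text{otherwise.}\end{cases}$$
*Let $\alpha=\min\{m,\tau/\rho\}$ and $\gamma=\sqrt{\alpha AT/R}$. In each round, SquareCB.Cover makes $O(q\log A)$ calls in $O(d\log A)$ batches. Under Assumption 1, for arbitrary contexts,*
$$\mathbb E[\mathrm{Regret}(T)]\le\tilde O\big(\sqrt{\alpha ATR}\big).$$

Taking $q=A$ and $d=\lceil\min\{m,A^{1/3}\}\rceil$ gives $\alpha=1$.

**Corollary 1.** *Regret $\tilde O(\sqrt{ATR})$ is attainable with $O(A\log A)$ calls in $O(\min\{m,A^{1/3}\}\log A)$ batches per round.*

For shortest paths in an acyclic graph with $M$ edges, for example, the bound on consecutive solver runs falls from $\tilde O(M)$ to $\tilde O(M^{1/3})$.

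### 4.2 Proof sketch of Theorem 1

The main step is the following guarantee, proved in Appendix A.

**Lemma 1 (Parallel covering).** *The output of Algorithm 1 always satisfies $\sum_{s\in\Lambda}c(s)\le\ell A$, and every arm outside $V$ lies in an action of $\Lambda$. With probability at least $1/2$,*
$$|s\cap V|\le16\,c(s)/\rho\quad\text{for all }s\in\mathcal S.\tag{1}$$

The difficulty is that all answers in a batch may overlap, so that the newly covered set $P$ is small. We turn this overlap into progress. If the answers concentrate on $P$, then removing $P$ lowers the optimal value of the random objective, in two ways.

First, raising one exponential weight in $P$ by $1$ changes probabilities only by a constant factor. This yields an additive decrease of constant size, which can happen $\tilde O(m)$ times.

Second, scaling all weights in $P$ by a factor $1+O(1/\sqrt{|P|})$ barely changes their law. For $\rho=1$, this yields a relative decrease of order $1/\sqrt{|P|}$. The sets $P$ from different stages are disjoint, so $N$ such stages give a total relative decrease of order at least $N^{3/2}/\sqrt A$. Hence $N=\tilde O(A^{1/3})$.

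Appendix B applies Lemma 1 at each scale $\theta$ to bound the CS-DEC objective by $\tilde O(\alpha A/\gamma)$, and sums over rounds.

## 5 Lower Bound

**Theorem 2 (Lower bound for reductions).** *Let $1\le d\le q$, $R\ge1$, $T\ge A^4R$ and $A\ge m\ge4\lceil\log_2(28qAT)\rceil$. Define*
$$\underline\alpha=\max\Big\{1,\ \min\Big\{m,\frac Aq\Big\},\ \min\Big\{\frac md,\frac A{d^3}\Big\}\Big\}.$$
*For every $(q,d)$-reduction there is an instance with $A$ arms, actions of size at most $m$, i.i.d. contexts and noiseless rewards, on which $\mathrm{Est}(T)\le R$ always holds and*
$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\frac{\sqrt{\underline\alpha\,ATR}}{\log(Aq)} .$$

Since rewards are noiseless, the predictor's square-loss regret on this instance is also at most $R$.

**Corollary 2.** *Under the conditions of Theorem 2, suppose a $(q,d)$-reduction guarantees expected regret at most $\sqrt{\lambda ATR}$. Put $\lambda'=C\lambda\log^2(Aq)$ for a suitable absolute constant $C$. Then*
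$$d\ge\min\{m/\lambda',(A/\lambda')^{1/3}\}.$$
*If $m>\lambda'$, then also $q\ge A/\lambda'$.*

The proof hides an action $U$ whose arms are slightly better than predicted. Decoy actions win all the learner's queries and seldom meet $U$. The regressor therefore accumulates little error while the learner accumulates regret.

For the depth bound, the decoys form $d$ hidden layers, and each layer must beat all later ones on an arbitrary query. A decoy consists of a random block in its layer and a geometrically distributed number of freely chosen arms. The free arms compensate for the few unusually heavy arms that a later layer may contain. The geometric law makes this compensation cost only a constant factor in probability, which we outweigh by giving earlier layers more decoys. Appendix C contains the constructions. Appendix D prevents the learner from reusing work across rounds.

**Optimality and scope.** Theorems 1 and 2 give all the matching bounds in Table 1. Two cases remain open. When $d<m<A/d^2$ and calls are plentiful, the regret bounds can differ by a factor of up to $\sqrt d$. We also do not claim the exact rate when both budgets are below their thresholds. Theorem 2 concerns guarantees stated in terms of the regressor's error, such as Theorem 1 of Qin and Zhang (2026). It does not constrain bounds stated in terms of the size of a known function class.

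## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- B. Berger, J. Rompel and P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. JCSS, 1994.
- D. Chakrabarty, Y. Chen and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474, 2021.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
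- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. JCSS, 1988.
- J. Kim, M. Vojnović and M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.
- M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. STOC, 1993.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
- M. Yin, H. Qin and C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.

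## Appendix A. Analysis of Parallel Covering

Let $M_V(w)=\max_s\{w(s\cap V)-c(s)\}$, and let $s_V(w)$ be the solver's maximizer. For $w\ge0$, the value $M_V(w)$ is nondecreasing in $V$. We use the following terms, with $w\sim\mathcal W$.

- An action $s$ is *useful for $V$* if $\ell|s\cap V|\ge c(s)$.
- A set $V$ is *live* if $\Pr[M_V(w)\ge1]\ge1/2$.
- $\delta(V,V')$ is the probability that $s_V(w)$ is useful for $V'$.

We track two potentials, both nonnegative and nondecreasing in $V$:
$$\Phi(V)=\mathbb E\max\{M_V(w),0\},\qquad\Psi(V)=\mathbb E\ln\max\{M_V(w),1\}.$$

### A.1 Progress in one stage

**Lemma 2.** *Let $V'\subseteq V$ and $P=V\setminus V'$. If $V'$ is live and $\delta(V,V')\le1/10$, then*
$$\Phi(V)-\Phi(V')\ge\frac1{10},\qquad\Psi(V)-\Psi(V')\ge\frac1{50\sqrt{1+\rho|P|}} .$$

*Proof.* We have $\Pr[\|w\|_\infty>\ell]\le Ae^{-\ell}=1/10$. Suppose $v\in[0,\ell]^A$ and $s=s_V(v)$ is not useful for $V'$. Then $v(s\cap V')<c(s)$, and so
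$$M_V(v)\le v(s\cap P).\tag{2}$$

*Additive progress.* Let $\mathcal E$ be the event that $M_{V'}(w)\ge1$, that $\|w\|_\infty\le\ell$, and that $s_V(w)$ is not useful for $V'$. Its probability is at least $3/10$. The positive weights have a density. After discarding a null set, all maximizers in $M_V(w)$ therefore have the same intersection with $\{a\in V:w_a>0\}$.

For $w\in\mathcal E$, inequality (2) shows that this intersection meets $P$. Let $a(w)$ be its smallest arm in $P$, and obtain $w'$ from $w$ by adding $1$ to that coordinate. Every maximizer gains exactly $1$, and every other action gains at most $1$. Thus $w'$ has the same maximizers and the same support as $w$. In particular, $a(w)$ can be recovered from $w'$, so the map $w\mapsto w'$ is injective.

On each piece $\{a(w)=a\}$, the map shifts a positive exponential coordinate by $1$, which multiplies probability by $1/e$. The image of $\mathcal E$ therefore has probability at least $3/(10e)>1/10$. On this image,
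$$M_V(w')=M_V(w)+1\ge M_{V'}(w)+1=M_{V'}(w')+1,\qquad M_{V'}(w')\ge1 .$$
Since $M_V\ge M_{V'}$ everywhere, the first claim follows.

*Multiplicative progress.* Let $\epsilon=1/(10\sqrt{1+\rho|P|})$. Obtain $\tilde w$ from $w$ by dividing the coordinates in $P$ by $1+\epsilon$. The KL divergence from the law of $w$ to that of $\tilde w$ is
$$\rho|P|\,(\epsilon-\ln(1+\epsilon))\le\rho|P|\epsilon^2/2\le1/200 .$$
By Pinsker's inequality, their total variation distance is at most $1/20$.

Hence, with probability at least $\frac12-\frac1{10}-\frac1{10}-\frac1{20}=\frac14$, we have $M_{V'}(w)\ge1$ and $\|w\|_\infty\le\ell$, and $\tilde s=s_V(\tilde w)$ is not useful for $V'$. On this event, evaluating $\tilde s$ at $w$ and applying (2) to $\tilde w$ gives
$$M_V(w)\ge M_V(\tilde w)+\epsilon\,\tilde w(\tilde s\cap P)\ge(1+\epsilon)M_V(\tilde w)\ge(1+\epsilon)M_{V'}(w).$$
The last step uses that $\tilde w=w$ on $V'$. Thus $\Psi(V)-\Psi(V')\ge\frac14\ln(1+\epsilon)\ge\epsilon/5$. ∎

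### A.2 Proof of Lemma 1

An accepted action $s$ removes at least $c(s)/\ell$ arms from $V$. This proves the deterministic claims, and also gives $|\Lambda|\le\ell A/\tau$.

Consider a stage that starts with $V$ and ends with $V'$. Call it *busy* if $\delta(V,V')>1/10$. Call it *productive* if it is not busy and $V'$ is live.

*There are few productive stages.* Let $N$ be their number. Since $\mathbb E\|w\|_\infty\le1+\ln A\le\ell$, we have $\Phi([A])\le m\ell$. Jensen's inequality then gives $\Psi([A])\le\ln(1+m\ell)\le2\ell$.

The first part of Lemma 2 implies $N\le10m\ell$. It also implies that every productive stage accepts an action, so $N\le\ell A/\tau$. The removed sets $P$ are disjoint, so for $N\ge1$ the second part and convexity give
$$N(1+\rho A/N)^{-1/2}\le\sum_{\text{productive}}(1+\rho|P|)^{-1/2}\le100\ell .$$
Thus $N^3\le10^4\ell^2(N+\rho A)$. As $\rho A\ge1$, this implies $N\le142\ell(\rho A)^{1/3}$. Altogether, $N\le142\ell d_0<D/2$.

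*There are few busy stages.* Within a stage, let $V_{i-1}$ be the uncovered set just before answer $i$ is examined. The vector $w^i$ is independent of $(V,V_{i-1})$, and $V_{i-1}\supseteq V'$. Answer $i$ is therefore accepted with probability
$$\mathbb E\,\delta(V,V_{i-1})\ge\mathbb E\,\delta(V,V')\ge\tfrac1{10}\Pr[\text{the stage is busy}].$$
Summing over answers and stages shows that the expected number of busy stages is at most $10\ell A/(\tau Q)\le D/4$. With probability at least $1/2$, there are at most $D/2$ of them. Some stage is then neither busy nor productive, so the final set $V$ is not live.

*A set that is not live satisfies (1).* Suppose $\nu:=\rho|s\cap V|>16c(s)\ge16$ for some $s$. The variable $w(s\cap V)$ has mean $\nu$ and variance at most $2\nu$. By Chebyshev's inequality, it is at least $\nu/2\ge c(s)+1$ with probability at least $1-8/\nu\ge1/2$. Then $V$ would be live. ∎

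## Appendix B. Regret Guarantee of SquareCB.Cover

We first check the selection probabilities. In the single-arm branch, $\theta A\le\theta u(s)\le1$. In the cover branch, Lemma 1 gives $\sum_{s\in\Lambda}\theta u(s)\le\ell A$. Since $u\ge A$, this implies $|\Lambda|\theta/\ell\le1$.

Because $\mathrm{gap}\le u/\eta$, the same inequalities show that the played action satisfies
$$\mathbb E[\mathrm{gap}]\le A/\eta.\tag{3}$$

Let $p_a$ be the probability that arm $a$ is played, over all the randomness of Algorithm 2. Define $Z_\theta=\{a:p_a<\theta/\kappa\}$.

**Lemma 3 (Few underexplored arms).** *For every scale $\theta$ and every $s\in\mathcal S$, we have $|s\cap Z_\theta|\le64\alpha\,\theta u(s)$.*

*Proof.* Suppose first that $\theta u(s)\le1$, and let $a\in s$. The single-arm query for $a$ has a nonnegative optimum. Since $u>0$, its answer contains $a$ and satisfies $\theta u\le1$. Hence $p_a\ge\theta/(2L)\ge\theta/\kappa$, and $s\cap Z_\theta$ is empty.

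Now suppose $\theta u(s)>1$. Let $V$ be the output of Algorithm 1 at scale $\theta$. We have $p_a\ge\frac{\theta}{2L\ell}\Pr[a\notin V]$, so every $a\in Z_\theta$ has $\Pr[a\notin V]<1/4$. Event (1) has probability at least $1/2$. Conditionally on it, each such arm therefore lies in $V$ with probability at least $1/2$. Taking conditional expectations in (1) gives
$$|s\cap Z_\theta|\le32(\tau+\theta u(s))/\rho\le64(\tau/\rho)\,\theta u(s).$$
We also have $|s\cap Z_\theta|\le m\le m\,\theta u(s)$. ∎

**Lemma 4 (CS-DEC bound).** *For all $g^\star\in[0,1]^A$ and $s\in\mathcal S$,*
$$g^\star(s)-\langle g^\star,p\rangle-\gamma\|g^\star-\hat g\|_p^2\le\frac{3A}\eta=\frac{1536L^2\ell\,\alpha A}{\gamma}.$$

*Proof.* Let $h=g^\star-\hat g$ and $u=u(s)$. We split the arms of $s$ into three groups and use Lemma 3.

- Arms outside $Z_1$ have $\sum1/p_a\le\kappa m\le\kappa u$.
- For each of the $L-1$ scales $\theta<1$, arms in $Z_{2\theta}\setminus Z_\theta$ have $\sum1/p_a\le128\kappa\alpha u$.
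- At most $64\alpha u/\gamma$ arms lie in $Z_{2^{1-L}}$, because $2^{1-L}\le1/\gamma$.

Use $|h_a|\le\frac1{2\gamma p_a}+\frac\gamma2p_ah_a^2$ in the first two groups and $|h_a|\le1$ in the third. This gives
$$h(s)-\frac\gamma2\|h\|_p^2\le\frac{u}{2\gamma}\big(\kappa+128(L-1)\kappa\alpha+128\alpha\big)\le\frac{64L\kappa\alpha u}\gamma=\frac A\eta+\mathrm{gap}(s).$$
Also $-\langle h,p\rangle\le\frac m{2\gamma}+\frac\gamma2\|h\|_p^2$, since $\sum_ap_a\le m$. Substitute these two bounds and (3) into
$$g^\star(s)-\langle g^\star,p\rangle=\mathbb E[\mathrm{gap}]-\mathrm{gap}(s)+h(s)-\langle h,p\rangle .$$
The claim follows because $m/(2\gamma)\le A/\eta$. ∎

*Proof of Theorem 1.* Apply Lemma 4 conditionally on the history, $x_t$ and $\hat g_t$, and sum over rounds:
$$\mathbb E[\mathrm{Regret}(T)]\le1536L^2\ell\,\alpha AT/\gamma+\gamma R .$$
The stated $\gamma$ is at least $1$ and gives the regret bound. The choices of $\tau$ and $\rho$ ensure $d_0\le d$ and $A/\tau\le q$. A round therefore uses at most $D+1=O(d\log A)$ batches and $QD+1=O(q\log A)$ calls. ∎

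## Appendix C. Hiding an Action from the Solver

Fix integers $n\ge1$ and $1\le d\le q$. Put $b=\lceil\log_2(100nq^2)\rceil$ and $K=2^b$.

**Definition 2.** Consider a random family $\mathcal C$ of subsets of $[n]$, equipped with a solver and a member $U$. The pair $(\mathcal C,U)$ is *$(k,\mu)$-hidden* if the following hold.

1. All members have size at most $14k$, and $|U|\ge k/2$.
2. Every randomized procedure that makes at most $q$ calls in at most $d$ batches, and outputs as $s$ one of the answers or $\emptyset$, has $\mathbb E|s\cap U|\le\mu$.

### C.1 Templates

A *template* $(B,v)$ consists of a block $B\subseteq[n]$ and an integer $v\ge0$. Its members are the sets $s$ with $|s\setminus B|\le v$. Its *value* $Y_w(B,v)$ is the largest $w(s)$ over its members.

Both constructions produce an ordered list of templates and a set $U$. The family $\mathcal C$ consists of $U$ and all members of listed templates. The solver takes the first template of largest value and returns its lexicographically first optimal member. It returns $U$ instead only if $w(U)$ is strictly larger. If requirement 1 fails, we replace the outcome by $U=[\lceil k\rceil]$ and $\mathcal C=\{U\}$.

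Replacing $w$ by its positive part leaves template values unchanged and does not decrease $w(U)$. When comparing values, we may therefore assume $w\ge0$. The sum of the $v$ largest weights outside $B$ equals $\min_{y\ge0}\{vy+\sum_{a\notin B}(w_a-y)_+\}$, so
$$Y_w(B,v)=\min_{y\ge0}\Big\{vy+\sum_{a\in[n]}(w_a-y)_++\sum_{a\in B}\min\{w_a,y\}\Big\}.\tag{4}$$
In particular, $Y_w(B,v)\le Y_w(B',v)$ whenever $B$ maps injectively into $B'$ without decreasing weights.

A *$\pi$-sample* of a set keeps each element independently with probability $\pi$.

### C.2 Few batches

**Lemma 5.** *Let $\sigma=3db$ and $8\sigma\le k\le n/(12d^2b)$. Then a $(k,3\sigma k/n)$-hidden pair exists.*

*Proof.* **Construction.** Independently assign each arm to layer $i\in\{1,\dots,d+1\}$ with probability
$$\beta_i=\frac{2d+1-i}{6d^2}.$$
With the remaining probability, which is at least $1/2$, the arm is in no layer. Set $\pi=6dk/n$ and $r=2db$, so that $\pi r\le1$.

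Layer $i$ receives $N_i=K^{d+1-i}$ independent templates. In each, $B$ is a $\pi$-sample of the layer, and $v$ is independent with $\Pr[v=x]=2^{-x-1}$ for integers $x\ge0$. We list the templates of layers $1,\dots,d$ in that order. The single template of layer $d+1$ is not listed, and its block is $U$.

We have $\mathbb E|U|=k$, and every block has binomial size with mean at most $2k$. There are at most $2K^d$ templates. For each of them, $\Pr[v>\sigma]\le2^{-\sigma-1}$ and $\Pr[|B|>12k]\le2^{-12k}$. Also $\Pr[|U|<k/2]\le e^{-k/8}$. So with probability at least $1-1/K$, all $v$ are at most $\sigma$ and requirement 1 holds.

**Each layer beats the later ones.** Fix $i\le d$ and $w\ge0$, and condition on the layers before $i$ and their templates. We claim that, with probability at least $1-(d+6)/K$, no template of a later layer has larger value than the best template of layer $i$.

Fix $j>i$, and list the remaining arms by decreasing weight. Along this list, let a walk step up at each arm of layer $j$ and down at each arm of layer $i$. Raising $\beta_i/\beta_j$ to the position of the walk gives a martingale. The walk therefore reaches $r$ with probability at most
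$$(\beta_j/\beta_i)^r\le(1-\tfrac1{2d})^{2db}\le1/K .$$
Outside an event of probability $d/K$, this happens for no $j$. Fix such an assignment of arms to layers.

Let $G$ consist of the first $r$ arms of layer $j$, or all of them if there are fewer. The $(r+x)$-th arm of layer $j$ is preceded by at least $x$ arms of layer $i$. Hence there is an injection $\iota$ from layer $j$ minus $G$ into layer $i$ that does not decrease weights.

Take a template $(B,v)$ of layer $j$, and put $X=|B\cap G|$. Let $B'$ be $\iota(B\setminus G)$ together with a fresh $\pi$-sample of the arms of layer $i$ outside the range of $\iota$. Then $B'$ is a $\pi$-sample of layer $i$, independent of $v+X$. By the definition of a template and (4),
$$Y_w(B,v)\le Y_w(B\setminus G,v+X)\le Y_w(B',v+X).$$
Moreover,
$$\Pr[v+X=x]\le2^{-x-1}\,\mathbb E2^X\le2^{-x-1}(1+\pi)^r\le e\Pr[v=x].$$
Write $Y_i$ and $Y_j$ for the values of random templates from the two layers. We have shown that $\mathbb E\phi(Y_j)\le e\,\mathbb E\phi(Y_i)$ for every nonnegative nondecreasing $\phi$.

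Choose $\phi(y)=\Pr[Y_i<y]^{N_i}$. Then $\mathbb E\phi(Y_j)$ is the probability that a given template of layer $j$ strictly beats all templates of layer $i$. By symmetry, $\mathbb E\phi(Y_i)\le1/(N_i+1)$. The later layers have at most $2N_i/K$ templates in total, so a union bound gives failure probability at most $2e/K<6/K$. This proves the claim.

**The procedure rarely meets $U$.** Consider a reference run in which batch $i$ is answered using only the templates of layers $1,\dots,i$. Its queries in batch $i$ depend only on its coins and on the layers before $i$, with their templates. The claim therefore applies to each query. Since $w(U)$ is at most the value of the template of layer $d+1$, the real and reference runs agree whenever the claim holds for all reference queries. Including the size conditions, the failure probability is at most $(q(d+6)+1)/K\le1/n$.

Now condition on the coins and on layers $1,\dots,d$ with their templates. This fixes the reference output. If all listed templates have $v\le\sigma$, that output has at most $\sigma$ arms outside these layers. Each such arm belongs to $U$ with conditional probability at most $2\pi\beta_{d+1}=2k/n$. Hence, in the real run,
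$$\mathbb E|s\cap U|\le2\sigma k/n+14k/n\le3\sigma k/n .\qquad∎$$

### C.3 Few calls

**Lemma 6.** *Let $\sigma=2b$ and $8\sigma\le k\le n/(48qb)$. Then a $(k,3\sigma k/n)$-hidden pair exists, even for $d=q$.*

*Proof.* **Construction.** Set $\pi=2k/n$ and $J=3qb$, so that $4\pi J\le1/2$ and $J\le K$. Let $B_1,\dots,B_J$ be independent $4\pi$-samples of $[n]$, and list the templates $(B_j,\sigma)$. Let $U_0$ be an independent $\pi$-sample of $[n]$, and put $U=U_0\setminus\bigcup_jB_j$.

The block sizes are binomial with mean $8k$, and $|U|$ is binomial with mean in $[k,2k]$. Since $k\ge16b$, Chernoff bounds show that requirement 1 fails with probability at most $1/K$.

**A separating threshold.** Fix $w\ge0$. Let $H$ consist of the $\sigma$ heaviest arms, let $y$ be the smallest weight in $H$, and let $W=w([n]\setminus H)$. Define $\Gamma(w)=w(H)+2\pi W-y/2$. We claim that
$$\Pr[w(U_0)>\Gamma(w)]\le1/K,\qquad\Pr[Y_w(B_j,\sigma)\ge\Gamma(w)]\ge1/2.\tag{5}$$
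Both statements are immediate if $y=0$, so assume $y>0$.

For the first, put $\bar w_a=\min\{w_a,y\}$. Then $w(U_0)\le w(H)-\sigma y+\bar w(U_0)$. Since $\mathbb Ee^{\bar w(U_0)/y}\le e^{2\pi(\sigma+W/y)}$, with probability at least $1-e^{-b}$ we have
$$w(U_0)\le w(H)+2\pi W-(\sigma-2\pi\sigma-b)y\le\Gamma(w).$$
The last step uses $\pi\le1/8$.

For the second, $Y_w(B_j,\sigma)\ge w(H)+w(B_j\setminus H)$. The last term has mean $4\pi W$ and variance at most $4\pi Wy$. By Cantelli's inequality, with probability at least $1/2$ it is at least $4\pi W-\sqrt{4\pi Wy}\ge2\pi W-y/2$.

**Adaptive queries.** Fix the procedure's coins, and consider a reference run whose solver ignores $U$. This run is independent of $U_0$. By (5), all its queries satisfy $w(U)\le\Gamma(w)$, except with probability $q/K$.

Next, fix a sequence of fewer than $q$ block indices. Answer the successive queries from the corresponding templates, and let $w$ be the next query. It is independent of the blocks not named in the sequence, of which there are at least $J-q$. By (5), all their templates have value below $\Gamma(w)$ with probability at most $2^{-(J-q)}$. There are at most $J^q$ sequences, and $J^q2^{-(J-q)}\le1/K$. Outside an event of this probability, every reference query therefore has a template of value at least $\Gamma(w)$.

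So the real and reference runs agree, and requirement 1 holds, except with probability $(q+2)/K\le1/n$. The reference output has at most $\sigma$ arms outside the blocks, and each lies in $U_0$ with probability $\pi$. Thus $\mathbb E|s\cap U|\le2\sigma k/n+14k/n\le3\sigma k/n$. ∎

## Appendix D. Proof of the Regret Lower Bound

Assume the conditions of Theorem 2, and let $n=\lfloor A/2\rfloor$. These conditions imply $m\ge28$ and $n\ge16$.

**Lemma 7 (From a hidden action to regret).** *Suppose a $(k,\mu)$-hidden pair on $[n]$ exists with $1\le k\le m/28$ and $k/n\le\mu\le k/16$. Then every $(q,d)$-reduction has an instance of the kind described in Theorem 2 with expected regret at least $\frac k{50}\sqrt{TR/\mu}$.*

*Proof.* **The instance.** Let $b'=\lceil\log_2(28qAT)\rceil$, and reserve $b'$ pairs of arms outside $[n]$. For $z\in\{0,1\}^{b'}$, let $\mathrm{tag}(z)$ contain one arm from each pair, as specified by $z$. Draw independent hidden pairs $(\mathcal C_z,U_z)$, and set
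$$\mathcal S=\{\mathrm{tag}(z)\cup s:\ z\in\{0,1\}^{b'},\ s\in\mathcal C_z\}.$$
Actions have size at most $b'+14k\le m$. The solver obtains one answer from each $\mathcal C_z$ and returns the best tagged answer, breaking ties by the smallest $z$.

Contexts are uniform on $\{0,1\}^{b'}$. Rewards equal their means,
$$f^\star(x,\cdot)=\mathbb 1_{\mathrm{tag}(x)}+\Delta\mathbb 1_{U_x},\qquad\Delta=\sqrt{R/(32\mu T)} .$$
Since $\mu\ge k/n$ and $T\ge A^4R$, we have $k\Delta\le1/(40A)$. At context $x$, an action with the wrong tag has regret at least $1$. An action $s$ with the right tag has regret $\Delta(|U_x|-|s\cap U_x|)$.

Call round $t$ *blind* if $\mathrm{Est}(t-1)\le R/2$. The regressor predicts $\mathbb 1_{\mathrm{tag}(x_t)}$ in blind rounds and $g_t^\star$ otherwise. One round adds at most $14k\Delta^2\le1/2$ to the error, so $\mathrm{Est}(T)\le R$ always.

**Earlier calls do not help.** Let $O_t=|s_t\cap U_{x_t}|$ if round $t$ is blind and $s_t$ has the right tag. Let $O_t=0$ otherwise. We claim that $\mathbb EO_t\le2\mu$.

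Before round $t$, at most $2qT$ tags have appeared as contexts or in answers. The fresh context $z=x_t$ is among them with probability at most $1/(14A)$. If it is not, the first $t-1$ rounds are unchanged when all actions with tag $z$ are deleted.

This gives a procedure for a single hidden pair $(\mathcal C_z,U_z)$. It samples $z$, all other pairs, the earlier contexts and the learner's coins. It outputs $\emptyset$ if $z$ is an earlier context. Otherwise it simulates $t-1$ rounds with tag $z$ deleted, and outputs $\emptyset$ if round $t$ is not blind. It then simulates round $t$ on the full family, using one call to the solver of $\mathcal C_z$ for each query. It outputs $s_t\cap[n]$ if $s_t$ has tag $z$, and $\emptyset$ otherwise.

This procedure meets the conditions of Definition 2. Hence $\mathbb EO_t\le\mu+14k/(14A)\le2\mu$.

**Regret.** With probability at least $1/2$, we have $\sum_tO_t\le4\mu T$. On this event there are two cases.

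If all rounds are blind, round $t$ has regret at least $\Delta(k/2-O_t)$. The total is at least $\Delta T(k/2-4\mu)\ge k\Delta T/4$.

Otherwise the error exceeds $R/2$. Rounds with the right tag contribute at most $4\mu T\Delta^2=R/8$ to it. The number of rounds with a wrong tag, and hence the regret, is then at least
$$\frac{3R/8}{14k\Delta^2}=\frac{6\mu T}{7k}\ge\frac{6T}{7n}\ge k\Delta T .$$

Regret is always nonnegative, so its expectation is at least $k\Delta T/8\ge\frac k{50}\sqrt{TR/\mu}$. Some realization of the pairs attains this bound. ∎

*Proof of Theorem 2.* The family of all singletons, with a fixed solver and a uniformly random $U$, is $(1,1/n)$-hidden. Lemma 7 then gives expected regret $\gtrsim\sqrt{ATR}$.

Now take either
$$\sigma=3db,\quad k=\min\Big\{\frac m{28},\frac n{12d^2b}\Big\},\qquad\text{or}\qquad\sigma=2b,\quad k=\min\Big\{\frac m{28},\frac n{48qb}\Big\}.$$
If $k\ge8\sigma$, combining Lemma 5 or Lemma 6, respectively, with Lemma 7 gives expected regret $\gtrsim\sqrt{(k/\sigma)ATR}$. If $k<8\sigma$, the singleton instance already gives this bound.

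The first choice has $k/\sigma\gtrsim\min\{m/d,A/d^3\}/b^2$, and the second has $k/\sigma\gtrsim\min\{m,A/q\}/b^2$. Since $b\lesssim\log(Aq)$, the largest of the three bounds proves the theorem. ∎
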